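# The two-point function for the zeros of complex random polynomials as a one-point average

Claude

*Autonomous unpublished manuscript*

> Forrester and Honner computed the bulk moments of the two-point correlation, the variance of linear statistics in the infinite system, and the decay of the correlation along the boundary of support, for the zeros of polynomials with independent complex Gaussian coefficients of variance $1/j!$. We give a short, self-contained proof of all three results. With one zero held fixed, the mean logarithmic potential of the others follows from the identity $\Gamma'(2)=\Gamma'(1)+1$. This replaces both the permanent formula of the original derivation and the dilogarithm covariance formula of later ones. The bulk moments then reduce to one integral. At the boundary, the limit of large degree is one Riemann sum, and the inverse square tail is obtained directly in factorized form. The variance formulas are proved for sets of finite area and perimeter, and for functions in $L^1\cap L^2$ with Laplacian in $L^2$.

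## 1 Introduction

Random polynomials serve as a model for the zeros of chaotic quantum states [2, 3]. The example with uniform bulk density in the plane is

$$
p(z)=\sum_{j=0}^N \alpha_j\frac{z^j}{\sqrt{j!}}, \tag{1.1}
$$

where the $\alpha_j$ are independent with density $e^{-|\alpha|^2}/\pi$. We allow $2\le N\le\infty$. For $N=\infty$ the series is almost surely entire, and its zeros form the infinite system. Let $\rho_{(1)}$ be the density of zeros, $\rho_{(2)}$ the density of ordered pairs of distinct zeros, and

$$
\rho^T_{(2)}(z,w)=\rho_{(2)}(z,w)-\rho_{(1)}(z)\rho_{(1)}(w).
$$

Forrester and Honner [1] compared these zeros with the two-dimensional one-component plasma. Their paper has no numbered theorem, so we collect its three principal results into one.

**Theorem.**

**(i) Moments.** *For $N=\infty$, and equally in the limit $N\to\infty$ at fixed points, $\rho_{(1)}=1/\pi$ and $\rho^T_{(2)}$ is a radial function of $r=z-w$. It satisfies*

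$$
\int\rho^T_{(2)}\,d^2r=-\frac1\pi,\qquad
\int |r|^{2\nu}\rho^T_{(2)}\,d^2r=\frac{\nu(\nu-1)}{\pi}\,\Gamma(\nu+1)\zeta(\nu+1)\quad(\nu>0). \tag{1.2}
$$

*In particular the second moment vanishes.*

**(ii) Fluctuations.** *For $N=\infty$ and real $a\in L^1\cap L^2$, put $A_L=\sum_{p(z)=0}a(z/L)$. If $a$ is the indicator of a set $\Lambda$ of finite area and finite perimeter $|\partial\Lambda|$, then*

$$
\lim_{L\to\infty}L^{-1}\,{\rm Var}(A_L)=\frac{\zeta(3/2)}{8\pi^{3/2}}\,|\partial\Lambda|. \tag{1.3}
$$

*If instead $\Delta a\in L^2$, then*

$$
\lim_{L\to\infty}L^{2}\,{\rm Var}(A_L)=\frac{\zeta(3)}{16\pi}\,\|\Delta a\|_2^2. \tag{1.4}
$$

**(iii) The boundary.** *At distinct points $x_j+i(y_j-\sqrt N)$, with $x_j,y_j$ fixed, the one- and two-point distributions converge as $N\to\infty$. The limiting density is given by*

$$
\pi\rho_{(1)}(y)=1+\frac14\frac{d^2}{dy^2}\log\big(1+{\rm erf}(\sqrt2\,y)\big), \tag{1.5}
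$$

*which is asymptotic to $1/(4y^2)$ as $y\to-\infty$. The limiting two-point distribution is given by (4.6) below. As $|x_1-x_2|\to\infty$, uniformly for bounded $y_1,y_2$, the limiting correlation satisfies*

$$
\rho^T_{(2)}=\frac{f(y_1)f(y_2)}{4\pi^2(x_1-x_2)^2}+O\big((x_1-x_2)^{-4}\big),\qquad f(y):=\frac{d}{dy}\pi\rho_{(1)}(y). \tag{1.6}
$$

*Here $f>0$ and $\int_{-\infty}^\infty f(y)\,dy=1$.*

The arXiv text of [1] has $8\pi$ in place of $16\pi$ in the constant of (1.4). The value above agrees with [7].

The derivation in [1] starts from Hannay's permanent formula [3]. In the bulk, the moments are found from Jancovici's observation, checked by differentiation, that Hannay's expression is a second derivative. Most of the work lies at the boundary. The leading terms of the matrix elements cancel there, so each element is split up and expanded further; the first alone has nine terms. The resulting formula is expanded again at large separation, and the product in (1.6) is recognized at the end. We know of no later derivation of (1.6).

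A second method [4, 5, 6, 7] gives shorter and rigorous proofs in the bulk. It rests on the formula

$$
{\rm Cov}\big(\log|X|^2,\log|Y|^2\big)={\rm Li}_2\big(|\langle X\bar Y\rangle|^2\big) \tag{1.7}
$$

for jointly complex Gaussian variables of unit variance. This has been proved using Jensen's formula [4, 6] and using Laguerre expansions and Wick products [7]. The shortest proof we know combines Frullani's integral with the joint Laplace transform of $|X|^2$ and $|Y|^2$ [8, Appendix A].

Our simplification is that the product of two logarithms need never be averaged. We count one zero of a pair by a change of variables, and only the other by a logarithm. The average that arises is $\langle|Y|^2\log|X|^2\rangle$. Since it is quadratic in $Y$, a linear regression evaluates it.

The closest earlier work is that of Shiffman, Zelditch and Zhong [9]. They compute the density of zeros under the Gaussian conditioning $p(w)=0$, and stress that it differs from the pair correlation. Their potential is the logarithmic term of our (2.8), and the regression supplies the remaining term. Formula (2.8) also follows by differentiating (1.7). What we believe to be new is its direct derivation and its use at the boundary. The change of variables is the Kac–Rice method (see [11]), and counting zeros by a mean logarithm is the usual proof of the Edelman–Kostlan formula [10, 11].

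Section 2 derives the general formulas. Parts (i) and (ii) are proved in Section 3 and part (iii) in Section 4; these two sections are independent of each other. No result on random zeros is assumed.

## 2 The one- and two-point distributions

Write $D_z=\partial_z\partial_{\bar z}=\frac14\Delta_z$, and define

$$
K(z,w)=\langle p(z)\overline{p(w)}\rangle=\sum_{j=0}^N\frac{(z\bar w)^j}{j!},\qquad
R(w)=D_w\log K(w,w),\qquad
q=\frac{|K(z,w)|^2}{K(z,z)K(w,w)}. \tag{2.1}
$$

By the Cauchy–Schwarz inequality, $q<1$ for $z\ne w$.

### 2.1 Fixing one zero

For fixed $w$, put

$$
P(z)=p(z)-\frac{K(z,w)}{K(w,w)}\,p(w).
$$

This Gaussian function vanishes at $w$. It is uncorrelated with $p(w)$, hence independent of it. We claim that for measurable $\Phi\ge0$,

$$
\Big\langle\sum_{p(w)=0}\Phi(w,p)\Big\rangle=\int\frac{d^2w}{\pi K(w,w)}\,\big\langle|P'(w)|^2\,\Phi(w,P)\big\rangle. \tag{2.2}
$$

Write $p=\alpha_0+g$, so that $w$ is a zero exactly when $\alpha_0=-g(w)$. Since $g$ has countably many critical values, the zeros are almost surely simple. With $g$ fixed, change variables from $\alpha_0$ to $w$. The Jacobian is $|g'(w)|^2$, so the left side of (2.2) equals

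$$
\int\frac{d^2w}{\pi}\,\big\langle e^{-|g(w)|^2}|g'(w)|^2\,\Phi(w,g-g(w))\big\rangle .
$$

It therefore suffices to show that

$$
\pi^{-1}\big\langle e^{-|g(w)|^2}\Psi(g-g(w))\big\rangle=\frac{\langle\Psi(P)\rangle}{\pi K(w,w)}.
$$

For bounded continuous $\Psi$, both sides give the value at $c=0$ of the continuous density of the measure $\langle\Psi(p);\,p(w)\in d^2c\rangle$. The left side comes from conditioning on $g$, and the right side from conditioning on $P$. Such $\Psi$ determine a finite measure, so the equality extends to all measurable $\Psi\ge0$. This proves (2.2).

The covariance of $P$ is $K(z,z')-K(z,w)K(w,z')/K(w,w)$. From it and its derivatives we read off

$$
\langle|P(z)|^2\rangle=K(z,z)(1-q),\qquad \langle|P'(w)|^2\rangle=K(w,w)R(w), \tag{2.3}
$$

$$
\langle P(z)\overline{P'(w)}\rangle=\partial_{\bar w}K(z,w)-K(z,w)\,\partial_{\bar w}\log K(w,w)=K(z,w)\,\partial_{\bar w}\log q. \tag{2.4}
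$$

The middle expression in (2.4) shows that $q|\partial_{\bar w}\log q|^2$ extends smoothly across the zeros of $K$. We always use this extension.

Taking $\Phi$ to depend on $w$ only, (2.2) and (2.3) give

$$
\pi\rho_{(1)}(w)=R(w). \tag{2.5}
$$

### 2.2 The potential of the other zeros

For centred, jointly complex Gaussian $X,Y$ with $\langle|X|^2\rangle>0$,

$$
\big\langle|Y|^2\log|X|^2\big\rangle=\langle|Y|^2\rangle\Big(\log\langle|X|^2\rangle+\Gamma'(1)\Big)+\frac{|\langle X\bar Y\rangle|^2}{\langle|X|^2\rangle}. \tag{2.6}
$$

To see this, scale $X$ so that $|X|^2$ is exponential with mean one. Write $Y=cX+Z$, with $Z$ centred and independent of $X$. The left side is then $|c|^2\Gamma'(2)+(\langle|Y|^2\rangle-|c|^2)\Gamma'(1)$, and $\Gamma'(2)=\Gamma'(1)+1$.

Now let $\psi(z,w)\ge0$ be smooth, with compact support off the diagonal. By Green's formula,

$$
\Phi(w,p):=\sum_{p(z)=0}\psi(z,w)=\frac1\pi\int D_z\psi(z,w)\,\log|p(z)|^2\,d^2z .
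$$

Insert this in (2.2) and take the average inside the integral. This is allowed because $|P'(w)|^2$ and $\log|P(z)|^2$ have bounded second moments on the support of $\psi$. The average is smooth there by (2.6), so integration by parts gives

$$
\pi^2\rho_{(2)}(z,w)=D_z\,\frac{\big\langle|P'(w)|^2\log|P(z)|^2\big\rangle}{K(w,w)}. \tag{2.7}
$$

Evaluate the average by (2.6), (2.3) and (2.4). The term $R(w)\log K(z,z)$ contributes $R(z)R(w)$, and the term containing $\Gamma'(1)$ contributes nothing. Hence, for $z\neq w$,

$$
\boxed{\;\pi^2\rho^T_{(2)}(z,w)=D_z\Big[R(w)\log(1-q)+n\,|\partial_{\bar w}\log q|^2\Big],\qquad n:=\frac q{1-q}.\;} \tag{2.8}
$$

Two properties of (2.5) and (2.8) make limits easy to take.

* They are unchanged when $K(z,w)$ is multiplied by $\varphi(z)\overline{\varphi(w)}$, with $\varphi$ analytic and nonvanishing, because $q$ and $R$ are unchanged.
* They pass to a locally uniform limit of kernels, provided the limit has $K(z,z)>0$ and $q<1$ off the diagonal. Indeed the kernels are analytic in $(z,\bar w)$, so all their derivatives converge too.

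## 3 Bulk correlations and fluctuation formulas

### 3.1 The two-point function and its moments

For $N=\infty$, or in the limit $N\to\infty$, we have $K=e^{z\bar w}$. With $t=|z-w|^2$,

$$
R=1,\qquad q=e^{-t},\qquad n=\frac1{e^t-1},\qquad |\partial_{\bar w}\log q|^2=t .
$$

The bracket in (2.8) is $U(t)=\log(1-e^{-t})+tn$, so $tU'=2tn+t^2n'=(t^2n)'$. Since $D_zU=(tU')'$, we obtain

$$
\pi^2\rho^T_{(2)}=G''(t),\qquad G(t)=\frac{t^2}{e^t-1}. \tag{3.1}
$$

This is Hannay's pair correlation, already in Jancovici's form.

In polar coordinates, the moments are

$$
\int|r|^{2\nu}\rho^T_{(2)}\,d^2r=\frac1\pi\int_0^\infty t^\nu G''(t)\,dt .
$$

For $\nu=0$ this equals $-G'(0)/\pi=-1/\pi$. For $\nu>0$ integrate by parts twice. There are no boundary terms, as $G(t)\sim t$ at the origin and $G,G'$ decay exponentially. The result is

$$
\frac{\nu(\nu-1)}\pi\int_0^\infty\frac{t^\nu\,dt}{e^t-1}=\frac{\nu(\nu-1)}\pi\,\Gamma(\nu+1)\zeta(\nu+1),
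$$

which proves (i). We will use the cases

$$
\int|r|\,\rho^T_{(2)}\,d^2r=-\frac{\zeta(3/2)}{8\sqrt\pi},\qquad
\int|r|^2\rho^T_{(2)}\,d^2r=0,\qquad
\int|r|^4\rho^T_{(2)}\,d^2r=\frac{4\zeta(3)}\pi. \tag{3.2}
$$

### 3.2 The variance of a linear statistic

The passage from moments to variances follows the idea of Martin and Yalçin [12] used in [1]. General results for sets of finite perimeter are given in [13]. We include the short argument needed here.

The zeros are simple, and $\rho^T_{(2)}$ is bounded and integrable. So for real $a\in L^1\cap L^2$,

$$
{\rm Var}(A_1)=\frac1\pi\|a\|_2^2+\iint a(z)a(z+r)\rho^T_{(2)}(r)\,d^2z\,d^2r .
$$

Substitute $1/\pi=-\int\rho^T_{(2)}$ and rescale $a$. This gives

$$
{\rm Var}(A_L)=-\frac{L^2}2\int\rho^T_{(2)}(r)\,\big\|a(\cdot+r/L)-a\big\|_2^2\,d^2r. \tag{3.3}
$$

First let $a$ be the indicator of $\Lambda$. Finite perimeter means that $\nabla a=-\hat n\,d\sigma$, where $|\hat n|=1$ and $\sigma$ is a measure of total mass $|\partial\Lambda|$. For a piecewise smooth boundary, these are the outward normal and arc length. The increment of $a$ takes the values $0,\pm1$, so its squared $L^2$ norm equals its $L^1$ norm.

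The function $L(a(\cdot+r/L)-a)$ is an average of translates of $r\cdot\nabla a$, and converges to $r\cdot\nabla a$ as a distribution. The first fact bounds its $L^1$ norm by $\int|r\cdot\hat n|\,d\sigma$. The second shows, by lower semicontinuity of total variation, that the norm tends to this bound. The angular average of $|r\cdot\hat n|$ is $2|r|/\pi$, so dominated convergence in (3.3) gives

$$
L^{-1}{\rm Var}(A_L)\to-\frac{|\partial\Lambda|}\pi\int|r|\,\rho^T_{(2)}\,d^2r .
$$

By (3.2) this is (1.3).

Next let $\Delta a\in L^2$, and put $\tilde a(k)=\int a(r)e^{ik\cdot r}d^2r$. By Plancherel's theorem, (3.3) becomes

$$
{\rm Var}(A_L)=\frac{L^2}{(2\pi)^2}\int|\tilde a(k)|^2\,\tilde S(k/L)\,d^2k,\qquad
\tilde S(k)=\int\rho^T_{(2)}(r)\big(\cos(k\cdot r)-1\big)\,d^2r .
$$

The second moment vanishes and $\rho^T_{(2)}$ is radial, so $\frac12(k\cdot r)^2$ may be added to the last factor. The new factor lies between $0$ and $(k\cdot r)^4/24$, and is asymptotic to the upper bound as $k\to0$. The angular average of $\cos^4$ is $3/8$. Thus $\tilde S(k)/|k|^4$ is bounded, and as $k\to0$ it tends to

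$$
\frac1{64}\int|r|^4\rho^T_{(2)}\,d^2r=\frac{\zeta(3)}{16\pi}.
$$

Dominated convergence now gives (1.4), which completes the proof of (ii).

## 4 Correlations at the boundary

### 4.1 The limiting covariance and the density

Consider the points $z_j-i\sqrt N$, with $z_j=x_j+iy_j$ in a bounded set, and put

$$
x=x_1-x_2,\qquad s=-i(z_1-\bar z_2)=y_1+y_2-ix,
$$

$$
u=(z_1-i\sqrt N)\overline{(z_2-i\sqrt N)}=N-\sqrt N\,s+z_1\bar z_2 .
$$

The covariance at these points is $K=\sum_{j\le N}u^j/j!$. We may multiply it by $N!/(\sqrt N u^N)$, which has the form $\varphi(z_1)\overline{\varphi(z_2)}$. Counting terms down from the highest one gives a Riemann sum:

$$
\frac{N!\,K}{\sqrt N\,u^N}=\frac1{\sqrt N}\sum_{k=0}^N\Big(\frac Nu\Big)^k\prod_{j=0}^{k-1}\Big(1-\frac jN\Big)\;\longrightarrow\;M(s):=\int_0^\infty e^{st-t^2/2}\,dt. \tag{4.1}
$$

Indeed $N/u=1+s/\sqrt N+O(1/N)$, so the term with $k=\lfloor t\sqrt N\rfloor$ tends to $e^{st-t^2/2}$, uniformly in the $z_j$. The product is at most $e^{-k(k-1)/2N}$, so this term is bounded by $e^{Ct-t^2/2}$. By dominated convergence, (4.1) holds locally uniformly. This is a form of the classical error function limit of the truncated exponential series.

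The limit kernel is positive on the diagonal, and has

$$
q=m(y_1)m(y_2)|M(s)|^2,\qquad m(y):=\frac1{M(2y)}. \tag{4.2}
$$

For $z_1\ne z_2$ the functions $e^{-iz_1t}$ and $e^{-iz_2t}$ are not proportional, so $q<1$ by the Cauchy–Schwarz inequality. The limiting distributions therefore exist, and are given by (2.5) and (2.8) with $K=M(s)$.

Completing the square gives $M(2y)=\sqrt{\pi/2}\;e^{2y^2}(1+{\rm erf}(\sqrt2\,y))$. Hence $R(y)=\frac14\frac{d^2}{dy^2}\log M(2y)$ is the expression (1.5).

Put $\ell=M'/M$ and $\mu(y)=\ell(2y)$. Integrating the $t$-derivative of $e^{st-t^2/2}$ gives $M'=1+sM$. Therefore

$$
\mu=2y+m,\qquad R=\ell'(2y)=\tfrac12\mu'=1+\tfrac12m',\qquad m'=-2\mu m ,
$$

and so

$$
f=R'=\tfrac12m''=2m(\mu^2-R). \tag{4.3}
$$

The quantities $\mu$ and $R$ are the mean and variance of $t$ under the probability density $m(y)e^{2yt-t^2/2}$ on $t>0$. As $y\to\infty$, $t-2y$ tends to a standard normal variable. As $y\to-\infty$, $2|y|t$ tends to an exponential variable of mean one. In both cases the moments converge, by dominated convergence. Hence

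$$
R\to1\quad(y\to\infty),\qquad R\sim\frac1{4y^2}\quad(y\to-\infty),\qquad \int_{-\infty}^\infty f\,dy=1. \tag{4.4}
$$

The boundary neutrality noted in [1] also follows, since $\int_{-\infty}^0R\,dy=\frac12m(0)=-\int_0^\infty(R-1)\,dy$.

### 4.2 The two-point distribution in closed form

Write $R_j=R(y_j)$ and $\delta_j=\ell(s)-\mu(y_j)$, and suppose first that $M(s)\neq0$. From (4.2),

$$
\partial_{z_1}\log q=-i\delta_1,\qquad \partial_{\bar z_2}\log q=i\delta_2,\qquad D_{z_1}\log q=-R_1. \tag{4.5}
$$

The bracket in (2.8) is thus $R_2\log(1-q)+n|\delta_2|^2$. The function $\delta_2$ is analytic in $z_1$, with derivative $-i\ell'(s)$. The derivatives of $\log(1-q)$ and $n$ with respect to $\log q$ are $-n$ and $n(1+n)$. The chain rule gives

$$
D_{z_1}\log(1-q)=nR_1-n(1+n)|\delta_1|^2,
$$

$$
D_{z_1}\big(n|\delta_2|^2\big)=n(1+n)\Big[\big((1+2n)|\delta_1|^2-R_1\big)|\delta_2|^2+2\,{\rm Re}\big(\ell'(s)\bar\delta_1\bar\delta_2\big)\Big]+n|\ell'(s)|^2 .
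$$

Multiply the first line by $R_2$, then add the second line and $R_1R_2$. The result is

$$
\pi^2\rho_{(2)}=(1+n)\big(R_1-n|\delta_1|^2\big)\big(R_2-n|\delta_2|^2\big)+n\,\big|\ell'(s)+(1+n)\delta_1\delta_2\big|^2. \tag{4.6}
$$

At the isolated zeros of $M$, the value is obtained by continuity. This evaluates the limit computed in [1, Section 5.2].

### 4.3 Decay along the boundary

Let $|x|\to\infty$ with $y_1,y_2$ bounded. Repeated integration by parts in $M^{(k)}(s)=\int_0^\infty t^ke^{-t^2/2}e^{st}dt$ gives

$$
M^{(k)}(s)=k!\,(-s)^{-k-1}\big(1+O(x^{-2})\big),\qquad k=0,1,2 .
$$

Thus $\ell(s)=-1/s+O(|x|^{-3})$, whose real part and squared modulus are both $O(x^{-2})$. With $m_j=m(y_j)$ and $\mu_j=\mu(y_j)$, it follows that

$$
n=\frac{m_1m_2}{x^2}+O(x^{-4}),\qquad |\delta_j|^2=\mu_j^2+O(x^{-2}),\qquad \ell'(s)=O(x^{-2}).
$$

Only the terms of (4.6) of first order in $n$ are therefore needed. They give

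$$
\begin{aligned}
\pi^2\rho^T_{(2)}&=n\big(R_1R_2-R_1\mu_2^2-R_2\mu_1^2+\mu_1^2\mu_2^2\big)+O(x^{-4})\\
&=\frac{m_1(\mu_1^2-R_1)\;m_2(\mu_2^2-R_2)}{x^2}+O(x^{-4}).
\end{aligned}
$$

By (4.3) this is (1.6).

It remains to check that $f>0$. This is Sampford's convexity inequality for the reciprocal of Mills' ratio [14], and it has a short proof. At the argument $2y$ we have $M^2(\mu^2-R)=2M'^2-MM''$. Write this as a symmetric double integral over $t_1,t_2>0$, and substitute $t_{1,2}=\tau(1\pm v)$ to get

$$
2M'^2-MM''=\int_0^\infty2\tau^3e^{4y\tau-\tau^2}\int_{-1}^1(1-3v^2)\,e^{-\tau^2v^2}\,dv\,d\tau .
$$

Since $\int_{-1}^1(1-3v^2)\,dv=0$, we may replace $e^{-\tau^2v^2}$ by $e^{-\tau^2v^2}-e^{-\tau^2/3}$. The inner integrand is then positive except at $v^2=1/3$. This completes the proof of (iii).

## 5 Summary

Seen from one of its zeros $w$, the polynomial (1.1) is the Gaussian function $P$ weighted by $|P'(w)|^2$. The weight is quadratic, so the mean logarithmic potential of the other zeros is elementary, and its Laplacian is the two-point function (2.8).

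In the bulk this gives the second derivative (3.1), from which the moments and both fluctuation formulas follow. At the boundary the limit is taken once, in the covariance, so no cancelling terms have to be expanded in $N$. The first order term of (4.6) is then the product $f(y_1)f(y_2)/(4x^2)$. As observed in [1], this tail has the form found for the one-component plasma at $\beta=2$ [15], with the opposite sign.
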